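\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ts}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}

\title{Tail exponents for stochastic approximation with several passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Solving the sample-average approximation of a convex stochastic program gives the best possible exponential rate for the probability of a poor solution, but gradient methods can usually afford only a few passes over the sample. We determine how much of that rate survives. In dimension $n$, the largest fraction of the sample-average exponent that a method making $q$ passes can guarantee on every problem is exactly $1-(n/(n+1))^q$. It is attained, at all accuracy levels at once, by a proximal subgradient method that needs neither smoothness nor an error bound. The matching lower bound holds on smooth, strongly convex problems, for randomized methods with unlimited memory and derivatives of all orders. Spreading the same budget unevenly over the samples gains only a factor $1+o(1)$ as $n\to\infty$. Order $n/\log^2n$ passes remain necessary for a constant fraction even when the exponent is arbitrarily small.
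\end{abstract}

\noindent\textbf{Key words.} stochastic approximation, sample-average approximation, large deviations, oracle complexity, convex optimization

\smallskip
\noindent\textbf{AMS subject classifications.} 90C15, 90C25, 60F10

\section{Introduction}

A sample drawn for a convex stochastic program can be used in two ways. One can minimize the sample average exactly, or one can run a gradient method for a few passes over the sample and stop. The second is much cheaper, and on regular problems its typical error is asymptotically the same. Someone who runs the method once, however, also cares about the probability that this one run ends badly. We compare that probability with the one for exact minimization, as a function of the number of passes.

Let $Z$ be a random variable with law $P$, let $F(\cdot,z):\Real^n\to\Real$ be convex for each $z$, and let $g$ be proper, convex, and lower semicontinuous. The problem is
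\begin{equation}\label{eq:problem}
 \min_{x\in\Real^n}\ h(x):=f(x)+g(x),\qquad f(x):=\Ex F(x,Z),
\end{equation}
and $\pi(x):=h(x)-\min h$ is the optimality gap. The standard method is the iteration
\begin{equation}\label{eq:pg}
 x_{k+1}=\prox(x_k-\alpha v_k),\qquad
 \prox(w):=\arg\min_x\big\{\alpha g(x)+\tfrac12\|x-w\|^2\big\},
\end{equation}
where $v_k$ is an average of sampled subgradients at $x_k$. Friedlander and Goh~\cite{FG} bound the probability that this iteration falls behind its deterministic rate, both for fresh samples and for batches taken from a fixed data set. They observe that their exponent is the convex conjugate of a cumulant-generating function.

That exponent involves a condition number and a uniform bound on the noise. Each problem also has a best exponent of its own, again of conjugate form. Write $h_Q:=\Ex_QF(\cdot,Z)+g$, and define
\begin{equation}\label{eq:I}
 I(\epsilon):=\inf\big\{\KL(Q\|P)\ :\ \text{$h_Q$ has a minimizer $x$ with $\pi(x)\ge\epsilon$}\big\},
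\end{equation}
where $Q$ ranges over laws of finite relative entropy. The sample-average approximation (SAA), which is \eqref{eq:problem} with $P$ replaced by the empirical law of $N$ samples, has a solution with gap at least $\epsilon$ with probability at most $\exp(-NI(\epsilon)+o(N))$. No consistent procedure does essentially better (\S\ref{sec:saa}).

Say that a method with output $\hat x_N$ has \emph{efficiency} $\kappa$ if
\begin{equation}\label{eq:eff}
 \liminf_{N\to\infty}\,-\frac1N\log\Pr\big(\pi(\hat x_N)\ge\epsilon\big)\ \ge\ \kappa\,I(\epsilon)
\end{equation}
for every problem in dimension $n$ and every $\epsilon>0$. The left-hand side is the \emph{exponent} of the method. Our main result is that the best efficiency of a method that makes $q$ passes over the sample is
\begin{equation}\label{eq:kappa}
 \kappa_{n,q}:=1-\Big(\frac n{n+1}\Big)^{q}.
\end{equation}
Thus efficiency $1-\delta$ takes exactly $\lceil\log(1/\delta)/\log(1+1/n)\rceil$ passes, or about $n\log(1/\delta)$. This number does not depend on the accuracy, the conditioning, or the noise. No fixed number of passes is fully efficient.

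Sections~\ref{sec:saa}--\ref{sec:upper} construct a method that attains \eqref{eq:kappa}. In \S\ref{sec:lower} we prove that \eqref{eq:kappa} cannot be exceeded. We also show there that it is optimal up to a factor $1+o(1)$, as $n\to\infty$, among all methods with $qN$ gradient evaluations, including variance-reduced and importance-sampling methods. The hard problems of \S\ref{sec:lower} have large exponents, and \S\ref{sec:small} shows that the dependence on $n$ persists, up to logarithms, for small ones.

The results count oracle calls and let $N\to\infty$ with the problem fixed. Our method computes $o(N)$ fixed points and one centerpoint, and we do not claim that these steps are cheap in high dimension.

\subsection{Assumptions and notation}

Throughout, $P$ is complete, $F(x,Z)$ has a moment-generating function that is finite near zero for each $x$, and \eqref{eq:problem} has a solution. The step length $\alpha>0$ is fixed, and
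\[
 \Ts(w,z):=x-\alpha\,\partial F(x,z),\qquad x=\prox(w),
\]
is the set of forward steps. We assume that there are constants $\rho\in[0,1)$ and $\nu>0$ and a function $b\ge0$ such that
\begin{equation}\label{eq:growth}
 \|y\|^2\le\rho\|w\|^2+b(z)\quad\text{for all $w$, $z$, and $y\in\Ts(w,z)$},
 \qquad \Ex\exp(b(Z)/\nu)\le e.
\end{equation}
This holds with $\rho=0$ and any $\alpha$ if $\dom g$ is bounded and the subgradients on it are bounded by a sub-Gaussian variable. It also holds for small $\alpha$ if $f$ is smooth and strongly convex and the gradient errors are bounded by a sub-Gaussian variable, because the exact forward step is then a contraction. Our method does not use $\rho$, $\nu$, or $b$.

A method has $N$ independent samples $Z_1,\dots,Z_N$ and accesses them by \emph{visits}. In a visit it selects an index $i$ and then, adaptively, at most $r$ points, where $r$ is a fixed integer. It learns the germ of $F(\cdot,Z_i)$ at these points, and hence values and all derivatives. A \emph{$q$-pass method} visits each sample at most $q$ times, in any adaptive order. It may be randomized, has unlimited memory, and knows $g$ and $\alpha$. In the lower bounds it may also know $\epsilon$. The method that attains \eqref{eq:kappa} is deterministic, does not know $\epsilon$, and uses one subgradient per visit.

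We write $[x]_j$ for the $j$th component of $x$, and $e_j$ for the $j$th unit vector.

\subsection{Existing tail analysis}

Exponential tail bounds for stochastic gradient methods are given by Nemirovski, Juditsky, Lan, and Shapiro~\cite{NJLS}, Friedlander and Goh~\cite{FG}, and Harvey, Liaw, and Randhawa~\cite{HLR}. Davis et al.~\cite{DDXZ} convert low-confidence guarantees into high-confidence ones. Van Parys~\cite{vP} finds the exact minimax exponent over Lipschitz convex functions with sub-Gaussian noise, using steps tuned to a given $\epsilon$. All of these exponents are worst-case quantities for a problem class. Woodroofe~\cite{Woodroofe} and Bajovi\'c, Jakoveti\'c, and Kar~\cite{BJK} obtain problem-dependent rates for the one-pass Robbins--Monro iteration.

Large deviations for SAA and for M-estimators are well understood; see Kaniovski, King, and Wets~\cite{KKW} and Arcones~\cite{Arcones}. The converse for consistent estimators goes back to Bahadur~\cite{Bahadur}. Proposition~\ref{pr:saa} restates these facts in our setting and is not new.

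On the scale of the central limit theorem, one pass is enough to match SAA on regular problems; see Polyak and Juditsky~\cite{PJ}, Frostig et al.~\cite{FGKS}, and Duchi and Ruan~\cite{DR}. Jiang and Pananjady~\cite{JP} study the comparison for finite samples. Pillaud-Vivien, Rudi, and Bach~\cite{PRB} show that further passes improve the expected error on some least-squares problems. We know of no earlier result that relates the attainable fraction of \eqref{eq:I} to the number of passes.

Several of our tools come from elsewhere. The iteration in \S\ref{sec:run} adapts deterministic calibration, due to Kakade and Foster~\cite{KF}, in the kernel form of Vovk, Takemura, and Shafer~\cite{VTS}. The regrouping in \S\ref{sec:upper} uses low-discrepancy halving~\cite{CM,DM}. The output is a centerpoint~\cite{Rado}, in the spirit of aggregation by medians~\cite{Minsker,NY}. The lower bounds use a resisting oracle~\cite{NY}. Giving each new term to the components that were not queried in the current round is a device of Woodworth and Srebro~\cite{WS}, and nested small perturbations appear in multi-pass lower bounds for linear programming~\cite{CC}.

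\section{The sample-average exponent}\label{sec:saa}

The following lemma contains all of the probability needed for the upper bounds. It assigns to a block of samples a \emph{cost}, which measures how unlucky the block is. A block whose cost is less than $\Gamma$ pushes every poor point in a bounded region in a direction known in advance.

\begin{lemma}[Block costs]\label{le:cost}
Let $\epsilon>0$, $R>0$, and $0<\Gamma<I(\epsilon)$. There are a constant $p$ and smooth, compactly supported functions $\chi:\Real^n\to[0,1]$ and $\lambda:\Real^n\to\Real^n$ such that
\[
 \chi(w)=1\quad\text{whenever}\quad\|w\|\le R\ \text{ and }\ \pi(\prox(w))\ge\epsilon,
\]
and the following holds. For every $m$ there is a function $C=C(Z_1,\dots,Z_m)\ge0$ with $\Ex\exp(mC)\le p$ such that, for all $w$ and all $y\in\frac1m\sum_{i=1}^m\Ts(w,Z_i)$,
\begin{subequations}\label{eq:cost}
\begin{align}
 \ip{\lambda(w)}{y-w}&\le\chi(w)\,(C-\Gamma),\label{eq:push}\\
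 \|y\|^2&\le\rho\|w\|^2+\nu(1+C).\label{eq:size}
\end{align}
\end{subequations}
\end{lemma}

The proof is in Appendix~\ref{app:cost}. Suppose that the $N$ samples are divided in advance into $B$ blocks of equal size. Call any union of blocks a \emph{batch}, and define its cost as the mean cost of its blocks. By averaging, \eqref{eq:cost} holds for every batch, even one that is selected after looking at the data. By independence and Markov's inequality, the cost $\bar C$ of the whole sample satisfies
\begin{equation}\label{eq:chernoff}
 \Pr(\bar C\ge s)\le p^{B}\exp(-Ns).
\end{equation}

\begin{proposition}[Exponent of SAA]\label{pr:saa}
Any selection of solutions of the SAA problem has exponent at least $I(\epsilon)$. Conversely, suppose that an estimator converges in probability, under sampling from $Q$, to a point $x$ with $\pi(x)>\epsilon$. Then its exponent under $P$ is at most $\KL(Q\|P)$.
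\end{proposition}

\begin{proof}
Apply Lemma~\ref{le:cost} with a single block and $R^2=\nu(1+\Gamma)/(1-\rho)$. If $x$ solves the SAA problem, some average subgradient $v$ at $x$ has $-v\in\partial g(x)$. Then $w=x-\alpha v$ satisfies $\prox(w)=x$, and \eqref{eq:cost} holds with $y=w$. If $C<\Gamma$, then \eqref{eq:size} gives $\|w\|\le R$ and \eqref{eq:push} gives $\chi(w)=0$, so $\pi(x)<\epsilon$. Now use \eqref{eq:chernoff} and let $\Gamma\uparrow I(\epsilon)$.

For the converse, the set $\{\pi>\epsilon\}$ is open, so the estimator lies in it with $Q^N$-probability tending to one. Apply \eqref{eq:event} to $Q^N$ and $P^N$.
\end{proof}

Hence, if each $h_Q$ has at most one minimizer, no consistent procedure exceeds $I(\epsilon)$ at any continuity point of the monotone function $I$.

\begin{example}[Gaussian noise]
Let $g\equiv0$ and $F(x,Z)=f(x)+\ip Zx$, where $Z\sim N(0,\sigma^2\mathrm{Id})$ and $f$ is smooth and $\mu$-strongly convex. A point $x$ minimizes $h_Q$ exactly when $\Ex_QZ=-\nabla f(x)$. The least relative entropy under this constraint is the conjugate of the cumulant-generating function of $Z$ at $-\nabla f(x)$. Therefore
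\[
 I(\epsilon)=\inf_{\pi(x)\ge\epsilon}\frac{\|\nabla f(x)\|^2}{2\sigma^2}\ge\frac{\mu\epsilon}{\sigma^2}.
\]
\end{example}

\section{A proximal iteration with memory}\label{sec:run}

The proof of Proposition~\ref{pr:saa} uses only that the residual $y-w$ vanishes at a solution. We now modify \eqref{eq:pg} so that the residuals vanish on average near every point.

Let $K(w,w'):=\exp(-\|w-w'\|)$. The reproducing-kernel Hilbert space $\Hs$ of this kernel is the Sobolev space $H^{(n+1)/2}(\Real^n)$ \cite[Corollary~10.13]{Wendland}, so it contains all smooth, compactly supported functions. The vectors $\phi(w):=K(w,\cdot)$ have unit norm, and $\ip{u}{\phi(w)}_\Hs=u(w)$ for $u\in\Hs$.

A \emph{run} on $M$ batches of equal size computes, for $k=1,\dots,M$,
\begin{equation}\label{eq:run}
 w_k=\sum_{i<k}K(w_k,w_i)\,(y_i-w_i),\qquad x_k=\prox(w_k),\qquad y_k=x_k-\alpha v_k,
\end{equation}
where $v_k$ is an average of subgradients at $x_k$ over the $k$th batch. The equation for $w_k$ has a solution by Brouwer's theorem, because its right-hand side is bounded and continuous in $w_k$. Any solution may be used, and finding one requires no visits. If $K$ is replaced by the constant $1$, then $w_{k+1}=y_k$ and \eqref{eq:run} becomes \eqref{eq:pg}.

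\begin{lemma}[One run]\label{le:run}
In the setting of Lemma~\ref{le:cost}, suppose that the batches of a run have costs $C_1,\dots,C_M$ with mean $c$. Then
\begin{subequations}
\begin{align}
 \frac1M\sum_{k=1}^M\|w_k\|^2&\le\frac{\nu(1+c)}{1-\rho},\label{eq:bounded}\\
 \frac1M\sum_{k=1}^M\chi(w_k)(C_k-\Gamma)&\ge-\|\lambda\|_{\Hs^n}\sqrt{\frac{\nu(1+c)}M}.\label{eq:calibrated}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
Let $S_k:=\sum_{i\le k}(y_i-w_i)\,\phi(w_i)\in\Hs^n$. By the definition of $w_k$,
\[
 \|S_k\|^2-\|S_{k-1}\|^2=2\ip{w_k}{y_k-w_k}+\|y_k-w_k\|^2=\|y_k\|^2-\|w_k\|^2.
\]
Sum over $k$ and use \eqref{eq:size} to get $\|S_M\|^2+(1-\rho)\sum_k\|w_k\|^2\le M\nu(1+c)$. This proves \eqref{eq:bounded}. It also proves \eqref{eq:calibrated}, because
\[
 \sum_k\chi(w_k)(C_k-\Gamma)\overset{(i)}\ge\sum_k\ip{\lambda(w_k)}{y_k-w_k}
 \overset{(ii)}=\ip\lambda{S_M}_{\Hs^n}\ge-\|\lambda\|_{\Hs^n}\|S_M\|,
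\]
where $(i)$ is \eqref{eq:push} and $(ii)$ is the reproducing property.
\end{proof}

\section{Tail bounds for several passes}\label{sec:upper}

Inequality \eqref{eq:calibrated} says that the batches processed at poor iterates cost about $\Gamma$ or more on average. Repeating a pass does not by itself improve the resulting bound, because the same unlucky batches can account for the poor iterates each time. We prevent this by building each new batch out of entire runs of the previous pass, in such a way that all new batches contain the same proportion of poor iterates. The method cannot tell which iterates are poor, so it equalizes the averages of all smooth functions of the iterates.

\begin{algorithm}\label{alg}
Let $M\ge2$ be a power of two and $N=mM^{2q}$. Divide the samples into $M^{2q}$ blocks of size $m$. These are the batches of level $0$. For $t=1,\dots,q$, make the following pass.
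\begin{enumerate}
\item Divide the batches of level $t-1$ into groups of $M$, and perform a run \eqref{eq:run} on each group. The \emph{signature} of a run is $\frac1M\sum_k\phi(w_k)\in\Hs$.
\item Use Lemma~\ref{le:halving} to divide the runs into groups of $M$ so that the mean signature of each group is within $4/\sqrt M$ of the mean signature of the pass. The samples of each group form a batch of level $t$.
\end{enumerate}
Give each pass weight $1/q$, shared equally among its iterates $x_k$. Return a centerpoint $\hat x$ of the weighted iterates (Lemma~\ref{le:center}).
\end{algorithm}

There are $M^{2(q-t)}$ batches of level $t$, so the one batch of level $q$ is the whole sample. Each pass evaluates one subgradient of each sample.

\begin{theorem}[Tail bound for $q$ passes]\label{th:upper}
Let $\epsilon>0$ and $0<s<\kappa_{n,q}I(\epsilon)$. There are constants $p$ and $M_0$ such that Algorithm~\ref{alg} satisfies
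\[
 \Pr\big(\pi(\hat x)\ge\epsilon\big)\le p^{M^{2q}}\exp(-Ns)\qquad\text{for all $M\ge M_0$ and $m\ge1$.}
\]
In particular, if $M\to\infty$ with $M^{2q}=o(N)$, and leftover samples are discarded, then the algorithm has efficiency $\kappa_{n,q}$.
\end{theorem}

\begin{proof}
Choose $\Gamma<I(\epsilon)$ and $\eta>0$ such that
\begin{equation}\label{eq:slack}
 s<\Gamma\Big[1-\Big(\frac n{n+1}+\eta\Big)^q\Big].
\end{equation}
Apply Lemma~\ref{le:cost} with $R^2=\nu(1+\Gamma)/(\eta(1-\rho))$, and put
\[
 \delta_1:=\|\lambda\|_{\Hs^n}\sqrt{\nu(1+\Gamma)/M},\qquad
 \delta:=\delta_1+4\Gamma\|\chi\|_\Hs/\sqrt M.
\]
Let $\beta_t$ be the mean of $\chi(w_k)$ over all iterates of pass $t$, and let $\Pi_t:=\prod_{i\le t}(1-\beta_i)$, with $\Pi_0=1$. We claim that the cost $C$ of every batch of level $t$ satisfies
\begin{equation}\label{eq:induction}
 C-\Gamma\ge-\Gamma\,\Pi_t-t\delta.
\end{equation}

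For $t=0$ this says that $C\ge0$. Assume it for $t-1$, and consider a run of pass $t$. Let $c$ be its cost and $\bar\chi$ its mean value of $\chi(w_k)$. If $c\le\Gamma$, then
\begin{align*}
 c-\Gamma&=\frac1M\sum_k\chi(w_k)(C_k-\Gamma)+\frac1M\sum_k\big(1-\chi(w_k)\big)(C_k-\Gamma)\\
 &\ge-\delta_1-(1-\bar\chi)\,\Gamma\,\Pi_{t-1}-(t-1)\delta,
\end{align*}
where \eqref{eq:calibrated} bounds the first sum and the induction hypothesis bounds the second. If $c>\Gamma$, the same lower bound holds trivially. Now average over the $M$ runs that form a batch of level $t$. Because $\bar\chi$ is the inner product of $\chi$ with the signature, the average of $\bar\chi$ is at least $\beta_t-4\|\chi\|_\Hs/\sqrt M$. This gives \eqref{eq:induction}.

Suppose that $\pi(\hat x)\ge\epsilon$. We show that $\bar C\ge s$, and may assume that $\bar C\le\Gamma$. The convex set $\{\pi<\epsilon\}$ does not contain the centerpoint, so the iterates with $\pi(x_k)\ge\epsilon$ have weight at least $1/(n+1)$. Average \eqref{eq:bounded} over the runs of each pass to see that the iterates with $\|w_k\|>R$ have weight at most $\eta$. Hence $\frac1q\sum_t\beta_t\ge\frac1{n+1}-\eta$, and the inequality of arithmetic and geometric means gives
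\[
 \Pi_q\le\Big(\frac n{n+1}+\eta\Big)^q.
\]
By \eqref{eq:induction} with $t=q$, we have $\bar C\ge\Gamma(1-\Pi_q)-q\delta$. By \eqref{eq:slack}, this is at least $s$ once $M$ is large. Apply \eqref{eq:chernoff} with $B=M^{2q}$.
\end{proof}

The algorithm takes fewer than $2M^{2q}$ steps of the form \eqref{eq:run}, and $M$ may grow arbitrarily slowly. The work other than gradient evaluation can therefore be made to grow arbitrarily slowly with $N$.

\section{Lower bounds}\label{sec:lower}

The hard problems are smooth versions of minimizing the maximum of $n+1$ convex functions. From time to time an adversary adds a small bump to one of these functions, in all samples that the method has not just visited. The bump moves the minimizer to a place that the method has hardly explored, where the next, much smaller bump can be hidden. SAA responds to a bump even if only a small fraction of the samples carry it.

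\subsection{A family of problems}\label{sec:family}

Identify $\Real^n$ with $\{x\in\Real^{n+1}:\sum_j[x]_j=0\}$, and let $g$ be the indicator of its unit ball. For each \emph{label} $j\in\{1,\dots,n+1\}$ put $u_j:=e_j-\frac1{n+1}\mathbf 1$, so that $\ip{u_j}x=[x]_j$ and $\frac12\le\|u_j\|^2<1$. Fix a smooth $\psi:\Real^n\to[0,1]$ with $\psi(x)=1$ for $\|x\|\le\frac12$ and $\psi(x)=0$ for $\|x\|\ge1$. Let $c_\psi\ge1$ bound the norm of its Hessian. Given positive integers $J$ and $W$, define
\[
 R_1:=\frac1{2(n+1)},\qquad H_k:=\frac{R_k^2}{8Jc_\psi},\qquad R_{k+1}:=\frac{H_k}{4W}.
\]
A \emph{path} is a choice of labels $j_k$ and heights $\eta_k\in\{H_k/W,\,2H_k/W,\dots,H_k\}$ for $k=1,\dots,J$. It determines centers, balls, and bumps
\[
 c_0:=0,\quad c_k:=c_{k-1}+\eta_ku_{j_k},\quad
 D_k:=\{x:\|x-c_{k-1}\|\le R_k\},\quad \psi_k(x):=\psi\Big(\frac{x-c_{k-1}}{R_k}\Big).
\]
We use two consequences of these definitions. First, the $W$ possible values of $\eta_k$ give disjoint balls $D_{k+1}$, because their centers are at least $H_k/(\sqrt2W)>2R_{k+1}$ apart. Second, for $i\ge k-1$ we have $\|c_i-c_{k-1}\|\le2H_k\le R_k/4$. Hence $\psi_k=1$ near $c_i$ for these $i$, and every center has norm at most $1/(8(n+1))$.

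For $\omega\in[0,1]^J$ and $\tau>0$ define
\[
 G_j(x,\omega):=\tfrac12\|x\|^2-[x]_j+\sum_{k:\,j_k=j}\omega_k\eta_k\psi_k(x),\qquad
 \Phi(x,\omega):=\frac1{n+1}\sum_{j=1}^{n+1}e^{\tau(G_j(x,\omega)-2)}.
\]
The bumps change the Hessian by at most $1/8$ in total. Thus $G_j$ and $\Phi$ are smooth and strongly convex in $x$, uniformly in $\omega$. On the unit ball, $0<\Phi\le1$. If $\omega$ consists of $k$ ones followed by zeros, then
\begin{equation}\label{eq:level}
 G_j(c_k,\omega)=\ell_k:=\tfrac12\|c_k\|^2+\frac1{n+1}\sum_{i\le k}\eta_i\qquad\text{for every $j$.}
\end{equation}

Now select a label $j$, the \emph{target}. Put $k(j):=J$ if $j=j_J$, and $k(j):=J-1$ otherwise. Call $\omega$ \emph{admissible} if $\omega_k=0$ for $k>k(j)$. Call it \emph{good} if, in addition, $\omega_k=1$ whenever $j_k=j$. Define
\[
 V_j(x):=\exp\big(\tau\,[G_j(x,\mathbf 1)-\ell_{k(j)}]\big).
\]
By \eqref{eq:level}, $V_j(c_{k(j)})=1$.

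\begin{lemma}[Separation]\label{le:separation}
Let $\Delta:=H_J/(8(n+1)W)$, and fix a path.
\begin{enumerate}
\item[(a)] For every $x$ there is a target $j$ with $V_j(x)\ge e^{\tau\Delta}$.
\item[(b)] Fix a target $j$ and $A\ge1$. Consider a convex combination of $AV_j$ and of functions $\Phi(\cdot,\omega)$ with $\omega$ admissible. If $AV_j$ and the terms with good $\omega$ have total weight at least $\gamma>0$, then the minimizer $x$ over the unit ball satisfies $V_j(x)\le(n+2)/\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part (a).} At $c_J$, the function $G_j(\cdot,\mathbf 1)$ has value $\ell_J$ and gradient $c_J-u_j$. The numbers $\mu_j:=\frac1{n+1}+[c_J]_j$ lie in $(0,\frac34)$, sum to one, and satisfy $\sum_j\mu_ju_j=c_J$. By convexity, $\sum_j\mu_jG_j(x,\mathbf 1)\ge\ell_J$ for all $x$. Therefore
\[
 \sum_j\mu_j\big[G_j(x,\mathbf 1)-\ell_{k(j)}\big]\ge(1-\mu_{j_J})(\ell_J-\ell_{J-1})\ge\Delta,
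\]
where we used $\ell_J-\ell_{J-1}\ge\eta_J\big(\frac1{n+1}+[c_{J-1}]_{j_J}\big)\ge\eta_J/(2(n+1))$. At least one bracket is thus at least $\Delta$.

\emph{Part (b).} Let $a$ be the weight of $AV_j$, let $a'$ be the weight of the good terms, and put $\theta:=\exp(\tau(\ell_{k(j)}-2))\le1$. Each $G_i$ is nondecreasing in $\omega$, so by \eqref{eq:level} the combination is at most $aA+\theta$ at $c_{k(j)}$. For good $\omega$ we have $\Phi(\cdot,\omega)\ge\theta V_j/(n+1)$. Hence
\[
 V_j(x)\le\frac{aA+\theta}{aA+a'\theta/(n+1)}\le1+\frac{n+1}{a+a'}\le\frac{n+2}\gamma.\qedhere
\]
\end{proof}

Given $q$, $r$, $J$, and $\gamma\in(0,\frac12)$, set
\[
 W:=\lceil Jqr/\gamma\rceil,\qquad\Gamma:=(J+2)/\gamma,\qquad\epsilon:=(n+2)/\gamma,\qquad\tau:=\Delta^{-1}\log(2\epsilon+2).
\]
Each path and target define a problem, in which $F(\cdot,Z)$ is
\begin{itemize}
\item $V_j$, with probability $\frac12$;
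\item $\Phi(\cdot,\omega)$ for a uniformly random good $\omega\in\{0,1\}^J$, with probability $\frac12-e^{-\Gamma}$;
\item $\Phi(\cdot,\omega)$ for a uniformly random admissible $\omega\in\{0,1\}^J$, with probability $e^{-\Gamma}$.
\end{itemize}
Let $\mathcal P$ be this finite family. Its members satisfy \eqref{eq:growth} for every $\alpha$. On the unit ball, $\frac12V_j\le f\le\frac12(V_j+1)$, and so $0\le\min h\le1$. For feasible $x$ it follows that
\begin{equation}\label{eq:gap}
 V_j(x)\le\epsilon\ \Longrightarrow\ \pi(x)<\epsilon,\qquad\qquad
 V_j(x)\ge e^{\tau\Delta}\ \Longrightarrow\ \pi(x)\ge\epsilon.
\end{equation}
The second implication is trivial for infeasible $x$. By Lemma~\ref{le:separation}(b), any $Q$ in \eqref{eq:I} gives weight more than $1-\gamma$ to the vectors $\omega$ that are not good. These have $P$-probability at most $e^{-\Gamma}$. By \eqref{eq:event}, every problem in $\mathcal P$ has
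\begin{equation}\label{eq:Ilarge}
 I(\epsilon)\ge(1-\gamma)\Gamma-\log2\ge(1-2\gamma)\Gamma.
\end{equation}

\subsection{A resisting oracle}\label{sec:oracle}

Consider a deterministic method that makes $T=qN$ visits, adding idle visits at the end if necessary. Divide the visits into $J$ consecutive \emph{phases} of length at most $\lceil T/J\rceil$. We construct a path, and a vector $\omega^i\in\{0,1\}^J$ for each sample $i$, while the method runs.

During phase $k$, queries to sample $i$ are answered with
\begin{equation}\label{eq:answer}
 \Phi\big(\cdot\,,(\omega^i_1,\dots,\omega^i_{k-1},0,\dots,0)\big),
\end{equation}
which involves only quantities fixed in earlier phases. At the end of phase $k$ we do the following.
\begin{enumerate}
\item Let $B_k$ consist of the samples visited in phase $k$ and the samples queried in an earlier phase at a point of $D_k$. Set $\omega^i_k=0$ for $i\in B_k$, and $\omega^i_k=1$ otherwise.
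\item Choose the label $j_k$, by a rule specified below.
\item Choose the smallest $\eta_k$ for which $D_{k+1}$ contains at most $rT/W$ of the queries made so far. One exists because the $W$ candidate balls are disjoint.
\end{enumerate}
We say that a label \emph{covers} a sample if the sample is visited in some phase that receives this label.

\begin{lemma}[From labels to tail bounds]\label{le:reduction}
Suppose that for all large $N$, and for each value of the random seed of a method, the labels can be chosen so that none covers more than $\kappa N$ samples. Then on some problem in $\mathcal P$ the method has exponent at most $(\kappa+2\gamma)\Gamma$. Its efficiency is therefore at most $(\kappa+2\gamma)/(1-2\gamma)$.
\end{lemma}

\begin{proof}
Fix the seed. Consider a query to sample $i$ at the point $x$ in phase $k$, and let $k'\ge k$. By step~1, either $\omega^i_{k'}=0$ or $x\notin D_{k'}$. In both cases $\omega^i_{k'}\psi_{k'}$ vanishes near $x$. The answer \eqref{eq:answer} is thus the true germ of $\Phi(\cdot,\omega^i)$ at $x$, and it remains so if $\omega^i_J$ is reset to zero.

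Let $\hat x$ be the output, and choose a target $j$ for it by Lemma~\ref{le:separation}(a). If $j\ne j_J$, reset every $\omega^i_J$ to zero. All $\omega^i$ are now admissible, and the number that are not good is at most $\kappa N+JrT/W\le(\kappa+\gamma)N$. In the problem with this path and target, each good vector has probability at least $2^{-J-2}$, and each admissible vector has probability at least $2^{-J}e^{-\Gamma}$. The event that $F(\cdot,Z_i)=\Phi(\cdot,\omega^i)$ for all $i$ therefore has probability at least
\begin{equation}\label{eq:failure}
 2^{-(J+2)N}e^{-(\kappa+\gamma)\Gamma N}\ge e^{-(\kappa+2\gamma)\Gamma N}.
\end{equation}
On this event the method returns $\hat x$, and $\pi(\hat x)\ge\epsilon$ by \eqref{eq:gap}.

Hence the failure probabilities, summed over $\mathcal P$, are at least \eqref{eq:failure}. This remains true after averaging over the seed. Because $\mathcal P$ is finite and does not depend on $N$, one of its members contributes at least a fraction $1/|\mathcal P|$ of the sum for infinitely many $N$. The last claim follows from \eqref{eq:Ilarge}.
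\end{proof}

\subsection{Methods with a bounded number of passes}

\begin{theorem}[Lower bound for $q$ passes]\label{th:lower}
For all $n$, $q$, and $r$, no $q$-pass method has efficiency greater than $\kappa_{n,q}$. This holds even if $Z$ takes finitely many values, $g$ is the indicator of a ball, and every $F(\cdot,z)$ is infinitely differentiable and strongly convex.
\end{theorem}

\begin{proof}
Add idle visits so that each sample is visited exactly $q$ times. Draw the labels $j_1,\dots,j_J$ independently and uniformly. The visits of phase $k$ are determined by $j_1,\dots,j_{k-1}$. Fix a label $j$, put $a:=n/(n+1)$, and let $t_i(k)$ be the number of visits to sample $i$ that remain after phase $k$. Define
\[
 \Psi_k:=\sum_i a^{\,t_i(k)},
\]
where the sum is over the samples that $j$ has not covered in the first $k$ phases. An uncovered sample that is visited in phase $k$ stays in the sum with probability $a$, and its term is then multiplied by at least $1/a$. Thus $\Psi_k$ is a submartingale. For $N\ge J$ its increments are at most $2qN/J$ in absolute value. Moreover, $\Psi_0=Na^q$, and $\Psi_J$ is the number of samples that $j$ does not cover. By \eqref{eq:azuma},
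\[
 \Pr\big(\text{$j$ covers more than $(\kappa_{n,q}+\gamma)N$ samples}\big)\le\exp\Big(-\frac{\gamma^2J}{8q^2}\Big).
\]
Choose $J$ so that this is less than $1/(n+1)$. Then some sequence of labels satisfies the hypothesis of Lemma~\ref{le:reduction} with $\kappa=\kappa_{n,q}+\gamma$. Let $\gamma\downarrow0$.
\end{proof}

Theorems~\ref{th:upper} and~\ref{th:lower} together prove that \eqref{eq:kappa} is the best efficiency.

\subsection{Methods with a bounded total budget}

A method might return often to samples that look informative and neglect the others. In high dimension this gains almost nothing.

\begin{theorem}[Lower bound for arbitrary allocation]\label{th:budget}
Let $n\ge2$. The efficiency of a method that makes at most $qN$ visits in total is at most
\[
 \min\Big\{\frac q{n+1},\ \ \kappa_{n,q}+O\Big(\frac{\log n}{\sqrt n}\Big)\Big\},
\]
with an absolute implied constant. In particular, it is at most $(1+o(1))\,\kappa_{n,q}$ as $n\to\infty$, uniformly in $q$ and $r$.
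\end{theorem}

\begin{proof}
For the first bound take $J=n+1$ and $j_k=k$. Each label then covers at most $\lceil qN/(n+1)\rceil$ samples. Apply Lemma~\ref{le:reduction} and let $\gamma\downarrow0$.

For the second, let $a\le L$ be positive integers with
\begin{equation}\label{eq:colors}
 L+a(2+q/L)\le n+1.
\end{equation}
Put $t:=q/L+\gamma$ and $\kappa:=1-e^{-t}+1/a$. At the end of each phase, give it an independent, uniformly random \emph{color} in $\{1,\dots,L\}$. The phase receives the current label of its color. Each color starts with a label of its own. As soon as its current label covers more than $\kappa N$ samples, it switches to an unused label, if one is left.

Fix a set $\Lambda$ of $a$ colors, and let $s_i$ be the number of colors in $\Lambda$ under which sample $i$ has not yet been visited. A phase that visits $i$ lowers $\log(1+s_i)$ in expectation by $(s_i/L)\log(1+1/s_i)\le1/L$, or not at all if $s_i=0$. Therefore
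\[
 \sum_i\log(1+s_i)+\frac1L\,(\text{number of visits so far})
\]
is a submartingale, with increments at most $2qN/J$ in absolute value when $N\ge J$. Take $J\ge2q/\gamma$ large enough, independently of $N$. By \eqref{eq:azuma} and a union bound, with positive probability each color receives at most $tN$ visits and, at the end,
\[
 \frac1N\sum_i\log(1+s_i)\ge\log(1+a)-t\qquad\text{for every $\Lambda$.}
\]
Fix such an outcome. By Jensen's inequality, $\frac1N\sum_is_i\ge ae^{-t}-1$. Thus the colors of any $\Lambda$ cover on average at most $\kappa N$ samples, and so fewer than $a$ colors ever switch labels. Each of them switches at most $t/\kappa\le t/(1-e^{-t})\le1+t$ times. By \eqref{eq:colors} the labels do not run out, and each label covers at most $\kappa N+2qN/J\le(\kappa+\gamma)N$ samples. Lemma~\ref{le:reduction} with $\gamma\downarrow0$ bounds the efficiency by
\[
 1-e^{-q/L}+\frac1a\ \le\ \kappa_{n,q}+\Big(\frac{n+1}L-1\Big)+\frac1a.
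\]
Here we used $\kappa_{n,q}\ge1-e^{-q/(n+1)}$, and $e^{-u}-e^{-cu}\le c-1$ for $u\ge0$ and $c\ge1$.

If $n$ is large and $q\le n\log n$, then $a=\lceil\sqrt n\,\rceil$ and $L=n-\lceil4\sqrt n\log n\rceil$ satisfy \eqref{eq:colors} and give the second bound. If $q>n\log n$, then $\kappa_{n,q}\ge1-n^{-1/2}$. This case, and that of bounded $n$, follow because Lemma~\ref{le:reduction} with $\kappa=1$ bounds the efficiency by one.

Finally, $\kappa_{n,q}\ge u/(1+u)$ for $u=q/(n+1)$. The last claim follows from the first bound when $u\le n^{-1/4}$, and from the second otherwise.
\end{proof}

\section{Small exponents}\label{sec:small}

The problems in $\mathcal P$ have a large exponent, so that a few samples already give SAA high confidence. In applications $I(\epsilon)$ is usually small. The next result shows that a constant fraction of it still requires a number of passes that is almost linear in $n$.

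\begin{theorem}[Lower bound for small exponents]\label{th:small}
There are absolute constants $n_0$ and $c$ with the following property. For all $n\ge n_0$ and $\theta\in(0,\frac12]$ there are $\epsilon>0$ and a finite family of smooth convex problems, each with $\theta/200\le I(\epsilon)\le2\theta$, such that every $q$-pass method has exponent at most
\[
 c\,\frac{qr\log^2n}{n}\,I(\epsilon)
\]
on at least one of them.
\end{theorem}

\begin{proof}
Each bump will be carried openly by a few classes of samples. The other samples reveal it only when those classes are scarce, and additional variables record the class frequencies. SAA then cannot lose a bump cheaply, while the method does not know which classes to suppress in order to see it.

\emph{Step 1 (The problems).} Assume that $n=2L-1$; for even $n$, add a variable that does not enter $F$. Let $a:=\lceil6\log L\rceil$, and take $L$ so large that $10\le a\le L$. Use the functions of \S\ref{sec:family} in dimension $L-1$, with $J=W=L$, $j_k=k$, and $e^{\tau\Delta}=L(L+1)+4$. Add a variable $y\in\Real^L$, and let $g$ be the indicator of $\{\|x\|\le1,\ \|y\|\le2\}$. Put $\bar y:=\mathbf 1/L$. For each set $S\subseteq\{1,\dots,L\}$ of size $a$, fix a smooth $\zeta_S:\Real^L\to[0,1]$ such that
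\begin{align*}
 \zeta_S=1\ \text{ on }\ &\Big\{\|y-\bar y\|_1\le\tfrac15,\ \ \textstyle\sum_{i\in S}|[y]_i|\le\frac a{4L}\Big\},\\
 \operatorname{supp}\zeta_S\subseteq{}&\Big\{\|y-\bar y\|_1<\tfrac14,\ \ \textstyle\sum_{i\in S}|[y]_i|<\frac a{3L}\Big\}.
\end{align*}
If $\|y-\bar y\|_1<\frac14$, the numbers $\min\{1,L|[y]_i|\}$ have mean at least $\frac34$. For fixed $y$ and uniformly random $S$, inequality \eqref{eq:hoeffding} therefore gives
\begin{equation}\label{eq:rare}
 \Pr(y\in\operatorname{supp}\zeta_S)\le\exp\big(-2a(5/12)^2\big)\le L^{-2}.
\end{equation}

A problem is specified by the heights, by sets $S_1,\dots,S_L$ of size $a$, and by a target $j$. A sample consists of a class $Y$, uniform on $\{1,\dots,L\}$, together with a flag and bits $z_1,\dots,z_L$ that are independent given $Y$. The flag is set with probability $1/L$. Each bit is zero with probability $L^{-2}$, with two exceptions: $z_j=0$ has probability $e^{-L}$ when $Y\in S_j$, and $z_L=0$ always when $j\ne L$. Put $\omega_k(y):=z_k$ if $Y\in S_k$, and $\omega_k(y):=z_k\zeta_{S_k}(y)$ otherwise. Define
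\[
 F(x,y,Z):=\Omega\|y-e_Y\|^2+
 \begin{cases}LU\,V_j(x)&\text{if the flag is set,}\\ \Phi(x,\omega(y))&\text{otherwise,}\end{cases}
 \qquad U:=9\Omega+1.
\]
The function $\Phi(x,\omega(y))$ is uniformly strongly convex in $x$. Its derivatives that involve $y$ have compact support and do not depend on $\Omega$. We can thus take $\Omega$ so large that two things hold throughout the family. First, $F$ is convex in $(x,y)$. Second, every minimizer of any $h_Q$ has $\|y-y_Q\|_1\le1/(20L)$, where $y_Q:=\Ex_Qe_Y$.

On the feasible set, $UV_j\le f\le U(V_j+1)$. With $\epsilon_0:=U\,(L(L+1)+2)$, it follows that $\pi<\epsilon_0$ where $V_j\le L(L+1)$, and $\pi\ge\epsilon_0$ where $V_j\ge e^{\tau\Delta}$.

\emph{Step 2 (SAA).} Let $\KL(Q\|P)\le1/100$, and let $(x,y)$ minimize $h_Q$. We claim that $Q(\omega_j(y)=1)\ge1/L$. Suppose first that $Q(Y\in S_j)\ge a/(5L)$, which is at least $2/L$. By \eqref{eq:event}, $Q(Y\in S_j,\ z_j=0)\le1/L$, and the claim follows. Otherwise, Pinsker's inequality gives $\|y_Q-\bar y\|_1\le0.15$ and $Q(z_j=1)\ge\frac12$. Then $\zeta_{S_j}(y)=1$, and the claim follows again. Lemma~\ref{le:separation}(b), applied with $y$ fixed, gives $V_j(x)\le L(L+1)$. Hence $I(\epsilon_0)\ge1/100$.

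\emph{Step 3 (The oracle).} Consider any method with at most $T$ samples and at most $T$ queries, where $T\ge L$, and count each query as a visit. Condition on its seed and on the classes $Y_i$. Run the oracle of \S\ref{sec:oracle}, applying the balls $D_k$ to the $x$-part of each query. Then $|B_k|\le3T/L$. At the end of phase $k$, also choose $S_k$ so that
\begin{itemize}
\item at most $3T/L^2$ of the queries so far have $y\in\operatorname{supp}\zeta_{S_k}$, and
\item at most $9aT/L^2$ members of $B_k$ have $Y_i\in S_k$.
\end{itemize}
By \eqref{eq:rare} and Markov's inequality, a random set violates each condition with probability at most $\frac13$, so a suitable $S_k$ exists. Set $z^i_k=0$ for the samples involved in either count, and $z^i_k=1$ for all others. Answer the queries of phase $k$ as if no flag were set and bits $k,\dots,L$ were zero.

These answers are correct. Indeed, consider a query to sample $i$ at $(x,y)$ in a phase numbered at most $k$. Either $x\notin D_k$, or $z^i_k=0$, or else $Y_i\notin S_k$ and $y\notin\operatorname{supp}\zeta_{S_k}$. In each case the $k$th bump vanishes near the query.

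Choose the target for the output by Lemma~\ref{le:separation}(a), and reset the last bits to zero if $j\ne L$. Apart from this reset, each of the $L$ bits is zero in at most $12aT/L^2$ samples. The probability of the constructed flags and bits is therefore at least
\[
 (1-L^{-1})^{T}\,(1-L^{-2})^{TL}\,(L^{-2})^{12aT/L}\,(e^{-L})^{12aT/L^2}\ \ge\ \exp\big(-c_1T\log^2n/n\big)
\]
for an absolute constant $c_1$. As in Lemma~\ref{le:reduction}, this bounds from below the failure probabilities summed over the family.

\emph{Step 4 (Thinning).} Replace each sample by the zero function with probability $1-\theta$, and put $\epsilon:=\theta\epsilon_0$. Suppose that $Q$ gives weight $\theta'$ to the nonzero functions, with conditional law $Q'$. Its relative entropy is that of $\mathrm{Bernoulli}(\theta')$ with respect to $\mathrm{Bernoulli}(\theta)$, plus $\theta'\,\KL(Q'\|P)$, where $P$ is the law before thinning. If $\theta'\le\theta/2$, the first term is at least $\theta/8$. Otherwise $h_Q$ has the same minimizers as $h_{Q'}$, and Step~2 applies. Hence $I(\epsilon)\ge\theta/200$.

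For $\theta'=0$ every feasible point is a minimizer. This includes points with $x=-u_j/\|u_j\|$, where $V_j\ge e^{\tau}\ge e^{\tau\Delta}$. Hence $I(\epsilon)\le-\log(1-\theta)\le2\theta$.

With probability at least $\frac12$, at most $2\theta N$ samples are nonzero. Given their positions, a $q$-pass method makes at most $T=\lceil2\theta qrN\rceil$ queries to them. By Step~3, its exponent on some member of the family is at most $2c_1\theta qr\log^2n/n$. Take $c=400c_1$.
\end{proof}

The hard problems of the last two sections are very badly conditioned. Our lower bounds thus leave open what can be gained when the condition number is bounded in advance. The exact efficiency under arbitrary allocation in a fixed dimension is also open.

\appendix

\section{Proof of Lemma~\ref{le:cost}}\label{app:cost}

Define $\sigma(d,w,z):=\max\{\ip d{y-w}:y\in\Ts(w,z)\}$. This function is sublinear in $d$. It is upper semicontinuous in $w$, because $\prox$ is continuous and $\partial F(\cdot,z)$ is locally bounded with closed graph. By \eqref{eq:growth},
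\begin{equation}\label{eq:dominate}
 |\sigma(d,w,z)|\le\|d\|\big(2\|w\|+\sqrt{b(z)}\,\big),
\end{equation}
and the right-hand side has exponential moments of all orders.

\begin{lemma}[A direction at each poor point]\label{le:direction}
Let $0<\Gamma<I(\epsilon)$, and suppose that $x=\prox(w)$ has $\pi(x)\ge\epsilon$. Then $\Ex\exp\sigma(d,w,Z)<e^{-\Gamma}$ for some $d$.
\end{lemma}

\begin{proof}
Write $\sigma(d)$ for $\sigma(d,w,Z)$, and put $\Lambda(d):=\log\Ex e^{\sigma(d)}$, a finite convex function. Suppose that $\Lambda\ge-\Gamma$ everywhere. Let $d_k$ minimize $\Lambda(d)+\|d\|^2/(2k)$. Comparison with $d=0$ gives $\|d_k\|^2\le2k\Gamma$. Let $Q_k$ have density $\exp(\sigma(d_k)-\Lambda(d_k))$ with respect to $P$.

Differentiating along the ray through $d_k$ gives $\Ex_{Q_k}\sigma(d_k)=-\|d_k\|^2/k\le0$. Hence
\[
 \KL(Q_k\|P)=\Ex_{Q_k}\sigma(d_k)-\Lambda(d_k)\le\Gamma.
\]
By sublinearity, $\Lambda(d_k+td)-\Lambda(d_k)\le\log\Ex_{Q_k}e^{t\sigma(d)}$ for all $d$ and $t>0$. Let $t\downarrow0$ and use the optimality of $d_k$ to get
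\[
 \Ex_{Q_k}\sigma(d)\ge-\ip{d_k}d/k\ge-\|d\|\sqrt{2\Gamma/k}.
\]
Along a subsequence, the densities converge weakly in $L^1(P)$ to that of a law $Q$ with $\KL(Q\|P)\le\Gamma$. By \eqref{eq:dv}, the mean of $b$ under $Q$ and under each $Q_k$ is at most $\nu(1+\Gamma)$. By \eqref{eq:dominate}, $\sigma(d)$ has uniformly bounded second moments under these laws, so its means converge. Thus $\Ex_Q\sigma(d)\ge0$ for all $d$.

Now let $x'\in\dom g$. Because $w-x\in\alpha\,\partial g(x)$, every $y=x-\alpha v\in\Ts(w,z)$ satisfies
\[
 \ip{x-x'}{y-w}=\ip{w-x+\alpha v}{x'-x}\le\alpha\big[g(x')-g(x)+F(x',z)-F(x,z)\big].
\]
Therefore $0\le\Ex_Q\sigma(x-x')\le\alpha[h_Q(x')-h_Q(x)]$. So $x$ minimizes $h_Q$, and $I(\epsilon)\le\Gamma$, a contradiction.
\end{proof}

We now prove Lemma~\ref{le:cost}. The function $g\circ\prox$ is continuous, because the Moreau envelope of $g$ is continuous. Hence the set $\mathcal A:=\{w:\|w\|\le R,\ \pi(\prox(w))\ge\epsilon\}$ is compact. For $w\in\mathcal A$, take $d$ from Lemma~\ref{le:direction}. By upper semicontinuity, \eqref{eq:dominate}, and dominated convergence, there is an open ball $O$ around $w$ such that
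\[
 \xi(z):=\Gamma+\sup_{w'\in O}\sigma(d,w',z)\qquad\text{satisfies}\qquad\Ex e^{\xi(Z)}\le1.
\]
(The supremum is measurable because $P$ is complete.) Cover $\mathcal A$ by finitely many such balls $O_1,\dots,O_{p-2}$, with corresponding $d_a$ and $\xi_a$. Choose smooth functions $\chi_a\ge0$, supported in $O_a$, whose sum $\chi$ is at most one everywhere and equals one on $\mathcal A$. Put
\[
 \lambda:=\sum_{a\le p-2}\chi_ad_a,\qquad\xi_{p-1}:=b/\nu-1,\qquad\xi_p:=0,\qquad
 C:=\max_{a\le p}\frac1m\sum_{i=1}^m\xi_a(Z_i).
\]
Then $C\ge0$ and $\Ex e^{mC}\le\sum_a(\Ex e^{\xi_a})^m\le p$. If $\chi_a(w)>0$, then $\ip{d_a}{y-w}\le C-\Gamma$. Multiply by $\chi_a(w)$ and sum to obtain \eqref{eq:push}. Inequality \eqref{eq:size} follows from \eqref{eq:growth}, the convexity of $\|\cdot\|^2$, and the definition of $\xi_{p-1}$.\qed

\section{Auxiliary results}

\begin{lemma}[Halving]\label{le:halving}
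A family of $2^kM$ vectors in the unit ball of a Hilbert space can be divided into groups of $M$ so that the mean of each group is within $4/\sqrt M$ of the overall mean.
\end{lemma}

\begin{proof}
Given $2s$ vectors, pair them, and choose signs for the $s$ differences in turn so that each has a nonpositive inner product with the sum of its predecessors. The signed sum has norm at most $2\sqrt s$. The signs divide the vectors into two halves whose means are within $1/\sqrt s$ of the common mean. Repeat until the groups have size $M$. The errors sum to at most $M^{-1/2}\sum_{i\ge0}2^{-i/2}<4/\sqrt M$.
\end{proof}

\begin{lemma}[Centerpoint~\cite{Rado}]\label{le:center}
For every finitely supported probability measure on $\Real^n$, there is a point that lies in every convex set of measure greater than $n/(n+1)$.
\end{lemma}

\begin{proof}
Any $n+1$ sets of atoms, each of measure greater than $n/(n+1)$, have an atom in common. By Helly's theorem, the convex hulls of all such sets have a common point.
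\end{proof}

We use the following standard properties of relative entropy; see, e.g., \cite[\S6.2]{DZ}. For $\xi\ge0$ and any event $A$,
\begin{align}
 \Ex_Q\xi&\le\KL(Q\|P)+\log\Ex_Pe^{\xi},\label{eq:dv}\\
 Q(A)\log(1/P(A))&\le\KL(Q\|P)+\log2.\label{eq:event}
\end{align}
Pinsker's inequality states that $|Q(A)-P(A)|\le\sqrt{\KL(Q\|P)/2}$. The densities of the laws with $\KL(Q\|P)\le\Gamma$ form a weakly compact subset of $L^1(P)$.

\begin{theorem}[Azuma~\cite{Azuma}, Hoeffding~\cite{Hoeffding}]
Let $t>0$. If $\Psi_0,\dots,\Psi_J$ is a submartingale with $|\Psi_k-\Psi_{k-1}|\le c$, then
\begin{equation}\label{eq:azuma}
 \Pr(\Psi_J\le\Psi_0-t)\le\exp\big(-t^2/(2Jc^2)\big).
\end{equation}
If $\bar X$ is the mean of $a$ draws without replacement from a finite population in $[0,1]$, then
\begin{equation}\label{eq:hoeffding}
 \Pr(\bar X\le\Ex\bar X-t)\le\exp(-2at^2).
\end{equation}
\end{theorem}

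\end{document}
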